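# Linear robust adaptive control: The exact multi-loop gain margin of contracting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based robust adaptive model predictive control (MPC) relies on a feedback that contracts trajectories for every parameter in the prior set. We ask how large this set can be when the feedback may be time-varying, nonlinear or adaptive, provided that it keeps the origin at rest.

Consider a discrete-time plant $x^+=Ax+B\,\mathrm{diag}(\theta)u$ with measured state, $B$ of full column rank, and unknown constant gains $\theta\in[1-\eta,1+\eta]^m$, $0<\eta<1$. We determine the optimal contraction rate for every such plant and every number of loops. For stabilizable $(A,B)$, a rate below one is possible if and only if $\eta<1/\cosh\gamma$. The number $\gamma$ is given explicitly by the modes that become uncontrollable when groups of loops are opened. Linear periodic controllers approach the optimum, whereas the margin of static gains can be smaller by a factor exponential in $m$.

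A second formula covers arbitrary parameter boxes and uncertainty in both system matrices, for generic plants with at most as many rank-one parameters as inputs and states. If the optimal rate is below one, a tube MPC of fixed complexity exists for small disturbances. If it exceeds one, no affine policy satisfies bounded state constraints over long horizons.

## I. Introduction

*Motivation:* Robust adaptive MPC combines parameter estimation with a tube that contains all possible trajectories [1]–[3]. Köhler et al. [1] compare such tubes in terms of complexity and conservatism. All of them start from one static gain that stabilizes the entire prior parameter set, and the contraction rate under this gain governs the growth of the tube. If there is no such gain, the scheme cannot start and adaptation never takes place. The conservatism of this first step can only be judged against the best rate that any feedback achieves. We compute this rate for two classes of plants with arbitrarily many parameters.

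*Related work:* Tubes based on contraction, or incremental stability, are developed in [4]. The common gain is avoided in [5] by absorbing the model error into the disturbance. Robust stabilization in general calls for nonlinear dynamic feedback, and a switching law is given in [6].

For a single uncertain gain, Tannenbaum found the optimal margin of time-invariant controllers [7]. Multivariable interpolation methods appear in [8], and periodic controllers are studied in [9], [10]. Independent real gains in several loops lead to a real $\mu$-synthesis problem, a class in which even analysis is NP-hard [11]. Exact conditions are known if the designer may distribute the uncertainty among the loops [12] or mix the channels with a transceiver [13]. The condition in [13] is a majorization. Subset inequalities similar to ours govern stabilization over several digital channels [14]. We are not aware of an exact solution for a prescribed hypercube of independent gains.

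Periodic state feedback with memory is designed through sufficient matrix inequalities in [15]. The idea that a linear controller can probe the plant to evaluate a parameter-dependent law goes back to Miller and Rossi [16], who work in continuous time with fast sampling. In discrete time, probing competes with the growth of the unstable modes, and this competition determines the optimum.

*Contribution:* The main result, Theorem 1, gives the optimal contraction rate under state feedback for independent input gains in a hypercube. It requires $B$ to have full column rank and allows any Jordan structure and any sparsity pattern. The lower bound treats the closed-loop transition matrix as a polynomial in the parameters. The matching controller uses each loop as a multiplier and shares the loops among the unstable modes according to a schedule obtained from a matroid polytope.

Theorem 2 treats arbitrary boxes and generic rank-one parameters, at most as many as there are inputs and states. Theorem 3 gives the consequences for hard constraints. These results describe a fundamental limit. The controllers that approach it may amplify disturbances strongly.

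*Outline:* Section II defines the optimal rate and bounds it from below. Section III presents the controller and the main theorems. Section IV gives examples, and Section V concludes. Theorems 2 and 3 are proved in the Appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\Phi\|_\Theta=\max_{\theta\in\Theta}\|\Phi(\theta)\|$, and $\mathrm{spr}(A)$ for the spectral radius. The Chebyshev polynomial of degree $N$ is $T_N$, and $\log^+s=\max\{0,\log s\}$. Eigenvalues are counted with algebraic multiplicity. Constants $c>0$ may change from line to line.

## II. Problem setup and contraction rate

### A. Setup

The plant is
$$x_{t+1}=A_\theta x_t+B_\theta u_t+d_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The state is measured, and $[A_\theta\ B_\theta]=[A_0\ B_0]+\sum_{i=1}^p\theta_i[A_i\ B_i]$. The parameter is constant and lies in the box $\Theta=\prod_i[\bar\theta_i-\eta_i,\bar\theta_i+\eta_i]$, where $\eta_i>0$.

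A controller is any sequence of maps $u_t=\kappa_t(x_0,\dots,x_t)$. It may contain an estimator and has unlimited memory. Put $w_0=x_0$ and $w_{t+1}=d_t$.

**Definition 1.** A controller with $\kappa_t(0,\dots,0)=0$ has *contraction rate* $\rho>0$ if there are $c,\epsilon>0$ such that
$$\|x_t-x_t'\|+\|u_t-u_t'\|\le c\sum_{s=0}^t\rho^{t-s}\|w_s-w_s'\| \tag{2}$$
for all $t$, all $\theta\in\Theta$, and all sequences $w,w'$ whose entries have norm at most $\epsilon$. The infimum of these rates over all controllers is $\rho^*$.

A gain with a common quadratic Lyapunov function, as in [1, Ass. 2], has a rate below one. The condition $\rho^*<1$ keeps this contraction requirement and drops the restrictions on the form of the feedback.

### B. Reduction to linear feedback

A *linear controller of length $L$* is $u_t=\sum_{s\le t}K_{t,s}x_s$ for $t<L$. Without disturbances it gives $x_L=\Phi(\theta)x_0$. We call $\Phi$ its *transition matrix*. The next proof is a linearization argument in the spirit of [17].

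**Lemma 1.** Under Assumption 1, $\rho^*=\inf\|\Phi\|_\Theta^{1/L}$, where the infimum is over all linear controllers of all lengths.

*Proof.* A linear controller that is restarted every $L$ steps has every rate above $\|\Phi\|_\Theta^{1/L}$.

Conversely, let $\kappa$ satisfy (2) and fix $L$. A state history $\xi=(\xi_0,\dots,\xi_{L-1})$ is produced under the parameter $\theta$ by
$$w_0=\xi_0,\qquad w_{s+1}=\xi_{s+1}-A_\theta\xi_s-B_\theta\kappa_s(\xi_0,\dots,\xi_s). \tag{3}$$
If $\kappa_0,\dots,\kappa_{t-1}$ are Lipschitz near zero, then $w_0,\dots,w_t$ are Lipschitz in $\xi$ and vanish at zero. By (2), $\kappa_t$ is then Lipschitz near zero as well. By induction this holds for all $t<L$.

By Rademacher's theorem, there are arbitrarily small histories $\xi$ at which all these maps are differentiable. Choose one so small that the entries of (3) have norm below $\epsilon$ for every $\theta\in\Theta$, and set $w_L=0$. Let $K_{t,s}=\partial\kappa_t/\partial x_s$ at $\xi$. These gains do not depend on $\theta$.

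For each $\theta$, the chain rule shows that the derivative of $x_L$ with respect to $w_0$ is the transition matrix $\Phi(\theta)$ of these gains. Hence $\|\Phi\|_\Theta\le c\rho^L$. Let $L\to\infty$. ∎

### C. A lower bound

For $\delta\in\mathbb C^p$, write $\delta_i=\bar\theta_i+\eta_i(\zeta_i+\zeta_i^{-1})/2$ with $|\zeta_i|\ge1$, and put $g_i(\delta)=\log|\zeta_i|$. Every polynomial $q$ has an expansion
$$q(\theta)=\sum_y q_y\prod_iT_{y_i}\Big(\frac{\theta_i-\bar\theta_i}{\eta_i}\Big),\qquad |q_y|\le2^p\|q\|_\Theta. \tag{4}$$
The multi-indices $y$ obey the same partial and total degree bounds as $q$. At $\theta=\delta$, the product in (4) has modulus at most $\exp\sum_iy_ig_i(\delta)$.

List each number $g_i(\delta)$ with multiplicity $\mathrm{rank}[A_i\ B_i]$, pad the list with zeros, and let $G_k(\delta)$ be the sum of its $k$ largest entries. Let $\lambda_1(\delta),\lambda_2(\delta),\dots$ be the uncontrollable eigenvalues of $(A_\delta,B_\delta)$ in order of decreasing modulus. Define
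$$\rho_{\rm loc}=\sup_{\delta,k}\Big(e^{-G_k(\delta)}\prod_{j=1}^k|\lambda_j(\delta)|\Big)^{1/k}, \tag{5}$$
with $\rho_{\rm loc}=0$ if the pair is controllable for all $\delta$.

**Proposition 1.** Under Assumption 1, $\rho^*\ge\rho_{\rm loc}$.

*Proof.* Consider a linear controller of length $L$. The map $(x_0,\dots,x_t)\mapsto(x_0,\dots,x_{t+1})$ is affine in $\theta$, and its coefficient of $\theta_i$ has rank at most $\mathrm{rank}[A_i\ B_i]$. Its minors therefore have at most this degree in $\theta_i$. By the Cauchy–Binet formula, every $k\times k$ minor of $\Phi$ has degree at most $L\,\mathrm{rank}[A_i\ B_i]$ in $\theta_i$. Its total degree is at most $kL$. By (4), its modulus at $\delta$ is at most
$$2^p(kL+1)^p\,\|\Phi\|_\Theta^k\,e^{LG_k(\delta)}.$$

The columns of $\Phi(\delta)-A_\delta^L$ lie in the controllable subspace. Thus the numbers $\lambda_j(\delta)^L$ are eigenvalues of $\Phi(\delta)$, and the product of $k$ of them is an eigenvalue of its matrix of $k\times k$ minors. It follows that
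$$\prod_{j\le k}|\lambda_j(\delta)|^L\le c\,(kL+1)^p\,\|\Phi\|_\Theta^k\,e^{LG_k(\delta)},$$
where $c$ depends only on $n$ and $p$. Apply this to $J$ repetitions of the controller, let $J\to\infty$, and use Lemma 1. ∎

## III. The optimal contraction rate

### A. Computing with the plant

Suppose that the plant has the form
$$x_{t+1}=Ax_t+B_0u_t+\sum_{i=1}^p\theta_if_i[u_t]_i+d_t, \tag{6}$$
with linearly independent vectors $f_1,\dots,f_p$. Write $\mathcal K(\theta)=[A^{n-1}B_\theta,\dots,B_\theta]$.

A *signal* is a row vector $v(\theta)$ of $n$ real polynomials, which we identify with the scalar $v(\theta)x_0$. A *program* starts from the real vector space $\mathcal V_0$ of constant rows. In step $t$ it chooses $v_{t,1},\dots,v_{t,p}\in\mathcal V_t$ and forms
$$\mathcal V_{t+1}=\mathcal V_t+\mathrm{span}_{\mathbb R}\{\theta_1v_{t,1},\dots,\theta_pv_{t,p}\}.$$
Each loop thus performs one multiplication per step.

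**Lemma 2.** Suppose that a program of $L_0$ steps produces all rows of an $mn\times n$ matrix $H(\theta)$, and let $L=L_0+n$. Then $A^L+\mathcal KH$ is a uniform limit on $\Theta$ of transition matrices of length $L$. In particular, $(\rho^*)^L\le\|A^L+\mathcal KH\|_\Theta$.

*Proof.* For $t<L_0$, apply $[u_t]_i=\varepsilon v_{t,i}$ for $i\le p$ and set any other inputs to zero. Then
$$x_{t+1}-Ax_t-B_0u_t=\varepsilon\sum_if_i\,\theta_iv_{t,i},$$
which determines each $\theta_iv_{t,i}$ exactly. By induction, every signal in $\mathcal V_t$ is a parameter-independent linear function of $x_0,\dots,x_t$.

In the last $n$ steps, apply the stacked input $Hx_0$. The transition matrix is $A^L+\mathcal KH$ plus $\varepsilon$ times a polynomial matrix that does not depend on $\varepsilon$. Let $\varepsilon\to0$ and use Lemma 1. ∎

### B. Sharing the loops among the modes

**Assumption 2.** We have $A_\theta=A$ and $B_\theta=B\,\mathrm{diag}(\theta)$, where $B=[b_1,\dots,b_m]$ has rank $m$. The parameter set is $\Theta=[1-\eta,1+\eta]^m$ with $0<\eta<1$.

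This is (6) with $B_0=0$ and $f_i=b_i$. Put $g=\mathrm{arccosh}(1/\eta)$, and let $R_i$ be the reachable subspace of $(A,b_i)$. For $S\subseteq\{1,\dots,m\}$, let $\sigma_S$ be the spectrum of $A$ on $\mathbb R^n/\sum_{i\notin S}R_i$. These are the modes that are uncontrollable when the loops in $S$ are open. Define
$$h_S(\rho)=\sum_{\lambda\in\sigma_S}\log^+(|\lambda|/\rho).$$
We will show that the achievable rates are described by
$$\mathrm{spr}(A)\le\rho e^g,\qquad h_S(\rho)\le|S|\,g\quad\text{for all }S. \tag{7}$$

Fix $\rho>0$ satisfying (7). Let $X_\mu$ be the real spectral subspace of $A$ for the eigenvalues of modulus $\mu$, and let $X_+=\bigoplus_{\mu>\rho}X_\mu$. For the moduli $\mu>\rho$, put
$$\alpha_\mu=\log(\mu/\rho)/g\in(0,1].$$
Each direction in $X_\mu$ must be served by some loop for a fraction $\alpha_\mu$ of the time. The difficulty is that the subspaces $R_i$ need not be spanned by subsets of one basis. The next proposition resolves it.

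**Proposition 2.** Let Assumption 2 and (7) hold. There are a flag $\{0\}=Y_0\subset\dots\subset Y_{\bar k}=X_+$, moduli $\mu_1,\dots,\mu_{\bar k}$, and *slots* $q=1,\dots,Q$ with positive weights $\pi_q$ that sum to one, with the following properties.

1. Each slot has a basis of $X_+$, divided into $\bar k$ *layers*. Layer $k$ lies in $X_{\mu_k}$, and layers $1,\dots,k$ span $Y_k$.
2. In each slot some layers are *active*. Every vector of an active layer is assigned a loop $i$ such that the vector lies in $R_i$. No loop is assigned twice in one slot.
3. The slots in which layer $k$ is active have total weight $\alpha_{\mu_k}$.

*Proof.* We first assign directions to loops fractionally (Part I). An extreme assignment has the structure of a forest (Part II), which allows the local schedules to be combined (Part III). The use of extreme points is borrowed from machine scheduling [18].

**Part I.** Each $R_i$ is $A$-invariant and hence is the direct sum of the spaces $R_i\cap X_\mu$. Choose a basis of each $R_i\cap X_\mu$ with $\mu>\rho$, and let $E$ be the disjoint union of these bases. An element $e\in E$ has a vector $r_e$, a loop $i(e)$ and a weight $\alpha_e=\alpha_\mu$. Since $h_\emptyset(\rho)=0$, the vectors span $X_+$.

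Let $P$ be the convex hull of the indicator vectors of those subsets of $E$ that are bases of $X_+$. By Edmonds' theorem [19],
$$P=\{\omega\ge0:\ \omega(\mathcal T)\le\mathrm{rk}\,\mathcal T\ \text{ for all }\mathcal T\subseteq E,\ \ \omega(E)=\dim X_+\},$$
where $\omega(\mathcal T)=\sum_{e\in\mathcal T}\omega_e$ and $\mathrm{rk}$ is the dimension of the span. The load of loop $i$ is $\ell_i(\omega)=\sum_{i(e)=i}\alpha_e\omega_e$.

We claim that some $\omega\in P$ has all loads at most one. By separation, it suffices to find, for each $\beta\in\mathbb R^m_{\ge0}$, a basis with $\sum_i\beta_i\ell_i\le\sum_i\beta_i$. Build the basis greedily in order of increasing $\beta_{i(e)}$. For $s\ge0$ and $S=\{i:\beta_i>s\}$, the number of its elements in $X_\mu$ that use loops in $S$ is
$$\dim X_\mu-\dim\sum_{i\notin S}(R_i\cap X_\mu).$$
This is the number of eigenvalues of modulus $\mu$ in $\sigma_S$. Hence $\sum_{i\in S}\ell_i=h_S(\rho)/g\le|S|$. Integration over $s$ proves the claim.

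**Part II.** Let $\omega$ be an extreme point of $P\cap\{\ell_i\le1\text{ for all }i\}$, and delete the elements with $\omega_e=0$. Call $\mathcal T$ *tight* if $\omega(\mathcal T)=\mathrm{rk}\,\mathcal T$. Since the rank is submodular, unions and intersections of tight sets are tight.

Take a maximal chain $\emptyset=\mathcal T_0\subset\dots\subset\mathcal T_{\bar k}=E$ of tight sets. Define the *blocks* $E_k=\mathcal T_k\setminus\mathcal T_{k-1}$ and the spaces $Y_k=\mathrm{span}\,\mathcal T_k$. If $\mathcal T$ is tight, so is $(\mathcal T\cap\mathcal T_k)\cup\mathcal T_{k-1}$. By maximality, every tight set is therefore a union of blocks. The elements in one $X_\mu$ form a tight set, so each block lies in a single space $X_{\mu_k}$.

Form the bipartite multigraph whose nodes are the blocks and the loops, and in which $e$ joins its block to $i(e)$. Suppose that it has a cycle, possibly a double edge. Put $y_e=\pm1/\alpha_e$ with alternating signs on the cycle, and $y_e=0$ elsewhere. The weights are constant on a block, so $y$ sums to zero on every block and hence on every tight set. It also changes no load. Thus $\omega\pm\varepsilon y$ are both feasible for small $\varepsilon$, which contradicts extremality. The graph is a forest.

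**Part III.** Let $\mathcal B\subseteq E$ be a random basis with $\Pr(e\in\mathcal B)=\omega_e$. We have $|\mathcal B\cap\mathcal T_k|\le\mathrm{rk}\,\mathcal T_k$ with equality in the mean, so equality holds almost surely. Hence $\mathcal B\cap E_k$ is a basis of $Y_k/Y_{k-1}$. It is nonempty because $\omega(E_k)>0$.

At each node, prescribe the law of a random subset of the incident edges:

- At the block $E_k$, take $\mathcal B\cap E_k$ with probability $\alpha_{\mu_k}$, and otherwise the empty set. This is possible because $\alpha_{\mu_k}\le1$.
- At loop $i$, take at most one edge, choosing $e$ with probability $\alpha_e\omega_e$. This is possible because $\ell_i(\omega)\le1$.

Both endpoints of an edge $e$ select it with probability $\alpha_e\omega_e$. Root each tree and sample the subset at the root. Then sample at each child, conditionally on the status of the edge to its parent. By induction, the resulting random set $Z\subseteq E$ has the prescribed law at every node.

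The slots are the outcomes $Z_1,\dots,Z_Q$ of $Z$, weighted by their probabilities. Layer $k$ is active in slot $q$ if $Z_q\cap E_k\neq\emptyset$, and then it consists of these elements. Otherwise, choose as layer $k$ any subset of $E_k$ that is a basis of $Y_k/Y_{k-1}$. ∎

### C. Proposed controller

For $N\ge1$, define
$$\tau_N(s)=\frac{T_N((1-s)/\eta)}{T_N(1/\eta)}=1-s\,\varphi_N(s).$$
Since $\tau_N(0)=1$, $\varphi_N$ is a polynomial of degree $N-1$. Since $T_N(1/\eta)=\cosh(gN)$,
$$|\tau_N(s)|\le2e^{-gN}\quad\text{for }s\in[1-\eta,1+\eta]. \tag{8}$$

**Algorithm 1 (offline).**

1. Choose $\rho$ satisfying (7) and compute the slots of Proposition 2. Let $Z_q$ be the set of active elements of slot $q$.
2. Compute the dual basis $l_{q,e}^\top$ of each slot, extended by zero on $\bigoplus_{\mu\le\rho}X_\mu$.
3. Choose $N$, then $J$, and then the probing amplitude $\varepsilon$. Put $N_q=\lceil\pi_qN\rceil$ and $L=J\sum_qN_q+n$.

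**Algorithm 2 (online, one period of $L$ steps).**

1. Set $y=x_0$, and $v_e=0$ for all $e$.
2. Run through the slots $q=1,\dots,Q$ a total of $J$ times. In slot $q$:
   - For all $e\in Z_q$ in parallel, use $N_q$ probes on loop $i(e)$ to obtain $\theta_{i(e)}^j\,l_{q,e}^\top y$ for $j\le N_q$.
   - Form $s_e=\varphi_{N_q}(\theta_{i(e)})\,l_{q,e}^\top y$ and $\theta_{i(e)}s_e$ as linear combinations of these signals.
   - Update $v_e\leftarrow v_e-s_e$ and $y\leftarrow y-\sum_{e\in Z_q}r_e\theta_{i(e)}s_e$.
3. In the last $n$ steps, apply inputs whose effect on $x_L$ is $\sum_eA^Lr_e\,\theta_{i(e)}v_e$.

Step 3 does not require knowledge of $\theta$. Indeed, $A^Lr_e\in R_{i(e)}$, so a fixed input sequence on loop $i(e)$ produces $\theta_{i(e)}A^Lr_e$. The controller scales this sequence by the known signal $v_e$.

### D. Theoretical analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. Then
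$$\rho^*=\rho_{\rm loc}=\inf\{\rho>0:\ \text{(7) holds}\}.$$
If $(A,B)$ is stabilizable, then $\rho^*<1$ if and only if
$$\eta<\eta^*:=\frac1{\cosh\gamma},\qquad\gamma=\max\Big\{\log^+\mathrm{spr}(A),\ \max_{S\ne\emptyset}\frac{h_S(1)}{|S|}\Big\}, \tag{9}$$
and $\rho^*>1$ if $\eta>\eta^*$.

*Proof.* **Part I.** Necessity. Let $\rho>\rho_{\rm loc}$. Given $S$, set $\delta_i=0$ for $i\in S$ and $\delta_i=1$ otherwise. The uncontrollable spectrum at $\delta$ is $\sigma_S$, and $G_k(\delta)=\min\{k,|S|\}\,g$.

Taking $S=\{1,\dots,m\}$ and $k=1$ in (5) gives the first inequality in (7). Taking for $k$ the number of eigenvalues in $\sigma_S$ of modulus above $\rho$ gives the second, which is trivial if there are none. By Proposition 1, the first assertion follows once we show that (7) implies $\rho^*\le\rho$.

**Part II.** The transition matrix. Let (7) hold. If $X_+=\{0\}$, zero input suffices. Otherwise, use Algorithm 2. Slot $q$ multiplies $y$ by
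$$\Psi_q(\theta)=I-\sum_{e\in Z_q}\big(1-\tau_{N_q}(\theta_{i(e)})\big)\,r_el_{q,e}^\top .$$
Let $\Psi=\Psi_Q\cdots\Psi_1$. After Step 2,
$$y=\Psi^Jx_0=x_0+\sum_er_e\theta_{i(e)}v_e.$$
No loop is used twice in a slot, so Step 2 is a program. Lemma 2 gives
$$(\rho^*)^L\le\|A^L\Psi^J\|_\Theta. \tag{10}$$

**Part III.** Decay. On $X_+$, the matrix $\Psi_q$ is diagonal in the basis of slot $q$. It therefore preserves every $Y_k$ and every $X_\mu$, and it is the identity on $X_\mu$ for $\mu\le\rho$.

On $Y_k/Y_{k-1}$, it is the identity if layer $k$ is inactive. If the layer is active, it has norm at most $ce^{-gN_q}$ by (8), with $c$ independent of $N$ and $\theta$. Thus $\Psi$ has norm at most
$$ce^{-g\alpha_{\mu_k}N}=c(\rho/\mu_k)^N$$
on this quotient. For $\mu>\rho$, the restriction of $\Psi$ to $X_\mu$ is therefore block triangular, with diagonal blocks of norm at most $c(\rho/\mu)^N$. Consequently
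$$\|\Psi^J|_{X_\mu}\|_\Theta\le c_NJ^n\big(c(\rho/\mu)^N\big)^J,$$
where $c_N$ is independent of $J$.

Also $\|A^L|_{X_\mu}\|\le cL^n\mu^L$. Put $N'=\sum_qN_q\in[N,N+Q]$ and let $J\to\infty$ in (10). This yields
$$\rho^*\le\max\Big\{\rho,\ \max_{\mu>\rho}\mu\big(c(\rho/\mu)^N\big)^{1/N'}\Big\}.$$
The right side tends to $\rho$ as $N\to\infty$.

**Part IV.** The margin. Note that $\eta<\eta^*$ means $g>\gamma$. In this case (7) holds for some $\rho<1$, by continuity for $S\neq\emptyset$ and by stabilizability for $S=\emptyset$.

Conversely, suppose that (7) holds for some $\rho<1$. Then $\log^+\mathrm{spr}(A)<g$. For each nonempty $S$, either $h_S(1)=0$ or $h_S(1)<h_S(\rho)$, so $h_S(1)<|S|g$. Hence $g>\gamma$.

Finally, if $g<\gamma$, then (7) fails at $\rho=1$ and in a neighborhood of it. ∎

Theorem 1 concerns gains, for which all losses of controllability meet at $\delta=0$. The next result allows parameters that move poles and input directions, and it allows unequal intervals.

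**Assumption 3.** We have $[A_i\ B_i]=f_i[\phi_i^\top\ \psi_i^\top]$, where $f_1,\dots,f_p\in\mathbb R^n$ are linearly independent and $\psi_1,\dots,\psi_p\in\mathbb R^m$ are linearly independent. The pair $(A_\delta,B_\delta)$ is uncontrollable for only finitely many $\delta\in\mathbb C^p$.

**Theorem 2.** Under Assumptions 1 and 3, $\rho^*=\rho_{\rm loc}$.

Taking $\phi_i^\top x+\psi_i^\top u$ as the first $p$ new inputs brings the plant into the form (6). The finiteness condition then holds if $A$ has simple eigenvalues and none of its left eigenvectors annihilates any $f_i$. Assumption 3 is therefore generic among plants with $p\le\min\{n,m\}$ rank-one parameters, and (5) is a finite maximum.

For example, consider independent gains in arbitrary positive intervals, with $\mathrm{rank}\,B=m$ and every $(A,b_i)$ controllable. Then $\rho^*<1$ if and only if
$$\sum_{j\le k}\log|\lambda_j(A)|<G_k(0),\qquad k=1,\dots,n,$$
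where the eigenvalues are ordered by decreasing modulus.

### E. Hard constraints

Let $\mathcal Z$ be a compact polytope of admissible pairs $(x,u)$ with the origin in its interior. Let $R$ bound $\|x\|$ on $\mathcal Z$, and let the disturbances range over $\|d_t\|\le\bar d$.

We also consider $\ell$ copies of the plant in Assumption 2, coupled through unknown matrix gains:
$$X_{t+1}=AX_t+\sum_ib_iU_{t,i}\Delta_i+D_t,\qquad X_0=0\in\mathbb R^{n\times\ell}. \tag{11}$$
Here $U_{t,i}$ is row $i$ of the input, and each $\Delta_i$ is a constant symmetric matrix with spectrum in $[1-\eta,1+\eta]$. Signals in (11) are measured in the Frobenius norm.

**Theorem 3.** Let Assumption 1 hold.

(a) If $\rho^*<1$ and $\bar d$ is small enough, there is a set-membership tube MPC whose quadratic programs have bounded size. It is feasible near the origin and recursively feasible. From every feasible initial state, it ensures $(x_t,u_t)\in\mathcal Z$ and
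$$\sum_{t\le T}\|x_t\|^2\le c\|x_0\|^2+c\sum_{t\le T}\|d_t\|^2\quad\text{for all }T.$$

(b) If $\rho^*>1$, $\bar d>0$ and $N>1+\log^+(R/\bar d)/\log\rho^*$, then no policy $u_t=v_t+\sum_{s\le t}K_{t,s}x_s$ ensures $\|x_N\|\le R$ for all parameters and disturbances, from any initial state.

(c) Suppose also that Assumption 2 holds and that $(A,B)$ is stabilizable. If $\eta<\eta^*$, a linear controller bounds the states and inputs of (11) by $c\sup_t\|D_t\|_F$, with $c$ independent of $\ell$. If $\eta>\eta^*$ and $\ell$ is large, then for every deterministic causal controller there are admissible gains and one disturbance impulse of norm one for which
$$\sup_t\|X_t\|_F\ge\exp(c\,\ell^{1/m}).$$
The constant $c>0$ depends only on $A$, $B$ and $\eta$.

An initially feasible tube with linear ancillary and terminal feedback certifies an affine policy for every horizon. Part (b) therefore excludes all such schemes, whatever their tube shape or complexity. Part (c) does not assume contraction: it shows that $\eta^*$ is the threshold for dimension-independent state bounds among all deterministic adaptive controllers.

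### F. Discussion

**Remark 1 (Computational complexity).** The function $S\mapsto h_S(\rho)$ is a nonnegative combination of codimensions, and it is supermodular. Condition (7) is thus a submodular minimization problem, solvable with polynomially many evaluations of $h_S$ [20]. The $2^m$ vertices of $\Theta$ need not be enumerated. We claim no polynomial bound for the period or for the size of the MPC problem.

**Remark 2 (The bound (5) is not always attained).** Unequal intervals and sparse inputs together create a further obstruction. Consider two gains with
$$A=\mathrm{diag}(e^2,e^{3.5}),\quad B=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad g_1(0)=4,\quad g_2(0)=2.$$
Then $\rho_{\rm loc}=e^{-1/4}$. Suppose that $\|\Phi\|_\Theta\le1$ for arbitrarily large $L$.

Let $q_k$ be the Chebyshev coefficients of $\Phi_{22}(0,\cdot)$. Since $\Phi_{22}(0,0)=e^{3.5L}$, some $k$ satisfies $|q_k|e^{2k}\ge e^{3.5L}/(L+1)$. The total degree bound and (4) give $|q_k|\le cLe^{4(L-k)}$.

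On $\theta_1=0$ we have $\det\Phi=e^{2L}\Phi_{22}$, and $\det\Phi$ has degree at most $L$ in $\theta_1$. Hence also $|q_k|\le cLe^{2L}$. Multiplying the two upper bounds gives $e^{7L}\le cL^4e^{6L}$, a contradiction. Thus $\rho^*\ge1>\rho_{\rm loc}$.

**Remark 3 (Scope).** The small probes amplify disturbances, so the admissible $\bar d$ in Theorem 3(a) can be very small. Parameters that affect only $A$, as in the example of [1], are not covered by the exact formulas. Lemma 1, Proposition 1 and Theorem 3(a),(b) still apply to them.

## IV. Numerical example

*Shared modes:* Let $A=\mathrm{diag}(2,3,4)$, $b_1=(1,0,1)^\top$ and $b_2=(0,1,1)^\top$. Then
$$h_{\{1\}}(1)=\log2,\qquad h_{\{2\}}(1)=\log3,\qquad h_{\{1,2\}}(1)=\log24.$$
Formula (9) gives $\gamma=\frac12\log24$ and $\eta^*=2\sqrt{24}/25\approx0.392$. At this threshold the schedule is:

| Share of time | Mode served by loop 1 | Mode served by loop 2 |
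|---|---|---|
| 56% | 4 | 3 |
| 31% | 2 | 4 |
| 13% | 2 | 3 |

If each mode is left to one loop, some loop must handle eigenvalues with product at least $8$. The corresponding single-loop margin is at most $16/65\approx0.246$.

*Conservatism of a static gain:* Let $A$ be an $m\times m$ diagonal matrix with distinct entries in $[2,3]$, the largest being $3$. Let $B=\mathbf 1\mathbf 1^\top+\varepsilon I$ with $\varepsilon>0$. Every $(A,b_i)$ is controllable, so $\gamma=\log3$ and $\eta^*=3/5$ for all $m$ and $\varepsilon$.

For small $\varepsilon$, no static gain stabilizes all parameters at $\eta=2^{-m}$. To see this, suppose that such gains exist along a sequence $\varepsilon\to0$. The characteristic polynomials are multi-affine in $\theta$ and have coefficients bounded on $\Theta$. Their terms $-\theta_iK_i\,\mathrm{adj}(sI-A)b_i$ are therefore bounded, where $K_i$ is row $i$ of the gain. Since $(A,\mathbf 1)$ is controllable, the gains are bounded.

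For a limit gain $K$, the function $s\mapsto\det(A+s\mathbf 1\mathbf 1^\top K)$ is affine and has modulus at most one at $s=1\pm\eta$. Extrapolation to $s=0$ gives $\det A\le1/\eta=2^m$, which is false.

The standing assumption of [1] can thus reduce the tolerable uncertainty by a factor of at least $\frac35\,2^m$.

## V. Conclusion

We have determined the optimal contraction rate under state feedback for independent input gains in a hypercube, for every plant whose input matrix has full column rank. We have also determined it for generic rank-one parameters in arbitrary boxes, when their number does not exceed the numbers of states and inputs. These rates give an exact reference for the conservatism of the pre-stabilizing step in robust adaptive MPC. The general multi-parameter rate remains open, and Remark 2 shows that it is not given by (5). The smallest disturbance gain at a prescribed rate is also open.

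## Appendix

### A. Proof of Theorem 2

Each uncontrollable parameter value asks for its own schedule. We run all these schedules at once by interpolating their permutations with polynomials in $\theta$.

The change of input after Theorem 2 preserves the set of transition matrices and the uncontrollable eigenvalues, so we may assume (6). Fix $\rho>\rho_{\rm loc}$ and $\epsilon>0$. By Proposition 1, it suffices to prove $\rho^*\le\rho e^\epsilon$. Constants below do not depend on $N$.

**Part I.** Interpolation conditions. Let $\mathcal P=\mathbb R[\theta]$, and let $\mathcal R\subseteq\mathcal P^n$ be the module generated by the columns of $\mathcal K$. It is $A$-invariant by the Cayley–Hamilton theorem. Let $\mathcal Y\subset\mathbb C^p$ be the finite set where controllability fails.

The maximal minors of $\mathcal K$ have zero set $\mathcal Y$ and multiply $\mathcal P^n$ into $\mathcal R$. By the Nullstellensatz, there is $\nu$ such that the ideal $\mathcal J$ of real polynomials vanishing to order $\nu$ on $\mathcal Y$ satisfies $\mathcal J\mathcal P^n\subseteq\mathcal R$.

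A *jet* is a Taylor polynomial modulo terms of order $\nu$. By the Chinese remainder theorem, $\mathcal P/\mathcal J$ is a product of jet algebras. There is one real algebra for each real point of $\mathcal Y$ and one complex algebra for each conjugate pair, from which we fix one representative. This has two consequences:

- Arbitrary jets can be interpolated by real polynomials of some fixed degree $D$, through a fixed linear map.
- A polynomial vector lies in $\mathcal R$ if each of its jets lies in the module generated by the jets of the columns of $\mathcal K$.

For $\delta\in\mathcal Y$, choose a matrix $U_\delta$ whose columns give a basis of the uncontrollable quotient. Take column $j$ in the spectral subspace of $A$ for the modulus $|\lambda_j(\delta)|$, and take it real if $\delta$ is real. Pad $U_\delta$ with zero columns to size $n\times n$.

Since $[U_\delta,\mathcal K(\delta)]$ has full row rank, its jet has a right inverse. Hence there is a jet $V_\delta$ with
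$$U_\delta V_\delta\equiv I\quad\text{modulo the columns of }\mathcal K. \tag{12}$$
Let $V(\theta)$ interpolate the jets $V_\delta$.

**Part II.** The program. For each $\delta$, put $a_j=\log^+(|\lambda_j(\delta)|/\rho)$. Pad both $a$ and $g(\delta)=(g_i(\delta))_i$ with zeros to length $n$. By (5), the $k$ largest entries of $a$ sum to at most $G_k(\delta)$ for every $k$.

This weak majorization implies $a\le Pg(\delta)$ entrywise for some doubly stochastic matrix $P$, and $P$ is a convex combination of permutation matrices [21]. Rational approximation gives a number $J$, common to all $\delta$, and permutation matrices $\Pi_{\delta,s}$ such that
$$a_j\le\epsilon+\frac1J\sum_{s=1}^J[\Pi_{\delta,s}\,g(\delta)]_j. \tag{13}$$

Let $\Pi_s(\theta)$ interpolate the constant jets $\Pi_{\delta,s}$. Define
$$t_i=2+T_N\Big(\frac{\theta_i-\bar\theta_i}{\eta_i}\Big),\qquad\Lambda=\mathrm{diag}(t_1,\dots,t_p,1,\dots,1),$$
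$$M=(\Pi_J\Lambda\Pi_J^\top)\cdots(\Pi_1\Lambda\Pi_1^\top).$$
A program multiplies by $\Lambda$ in $N$ steps. It multiplies by a polynomial matrix of bounded size and degree in a bounded number of steps. Thus it produces the rows of $MV$ in $JN+O(1)$ steps. Moreover, $\|MV\|_\Theta\le c$.

**Part III.** A small transition matrix. Let $L=JN+c_0$, with the integer $c_0$ fixed in Part IV.

For large $N$, we have $|t_i(\delta)|\ge ce^{Ng_i(\delta)}$. If $\delta_i$ lies in its interval, this is because $t_i\ge1$ there. Otherwise it follows from $t_i(\delta)=2+(\zeta_i^N+\zeta_i^{-N})/2$. By Markov's inequality and (4), the derivatives of $t_i$ of order below $\nu$ are at most $cN^ce^{Ng_i(\delta)}$ at $\delta$. The jet of $1/t_i$ therefore has coefficients at most $cN^ce^{-Ng_i(\delta)}$.

The jet $M_\delta$ of $M$ is diagonal. By (13), entry $j$ of $M_\delta^{-1}$ has coefficients at most $cN^ce^{-JN(a_j-\epsilon)}$. Column $j$ of $A^LU_\delta$ has norm at most $cL^n(\rho e^{a_j})^L$.

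Let $W(\theta)$, of degree at most $D$, interpolate the jets $A^LU_\delta M_\delta^{-1}$, and put $\Phi=WMV$. Then
$$\|\Phi\|_\Theta\le cN^c(\rho e^\epsilon)^L. \tag{14}$$
The jet of $\Phi$ at $\delta$ is $A^LU_\delta V_\delta$. By (12) and Part I, the columns of $\Phi-A^L$ lie in $\mathcal R$.

**Part IV.** Realization. It remains to compute an input $H$ with $\mathcal KH=\Phi-A^L$ in a bounded number of further steps.

Let $\mathcal V$ be the signal space of the program in Part II. Subscripts denote degree bounds, and a product of spaces denotes the real span of products. We claim that
$$\mathcal P_{\le D}\mathcal V\subseteq\mathcal P_{\le D}\mathcal V_0+\mathcal J_{\le D+1}\mathcal V. \tag{15}$$
Every new signal has the form $\theta_iv$, where $v$ was available earlier. For $w\in\mathcal P_{\le D}$, interpolation gives $w\theta_i=w'+j$ with $w'\in\mathcal P_{\le D}$ and $j\in\mathcal J_{\le D+1}$. Then $w\theta_iv=w'v+jv$, and (15) follows by induction over the steps.

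Fix a basis $(j_b)$ of $\mathcal J_{\le D+1}$. By (15),
$$\Phi-A^L=W_0+\sum_bj_bZ_b,$$
where $W_0$ has degree at most $D$ and the rows of each $Z_b$ lie in $\mathcal V$. There are fixed polynomial matrices $H_b$ with $j_bI=\mathcal KH_b$.

The columns of $W_0$ thus lie in $\mathcal R\cap\mathcal P_{\le D}^n$, which is a fixed finite-dimensional space. Hence $W_0=\mathcal KH_0$, with the degree of $H_0$ bounded independently of $N$ and $c_0$.

The matrix $H=H_0+\sum_bH_bZ_b$ can therefore be produced in a number of further steps bounded independently of $N$ and $c_0$. Choose $c_0$ to cover these steps, the overhead in Part II and the final $n$ inputs, and insert idle steps as needed. Lemma 2 and (14) give $\rho^*\le\rho e^\epsilon$ as $N\to\infty$. ∎

### B. Proof of Theorem 3

**Part I.** Statement (a). We apply standard tube arguments [1], [22] once per period.

By Lemma 1 and repetition, there is a linear controller of some length $L$ with $\|\Phi(\theta)\|_\infty\le1/4$ on $\Theta$. Add a feedforward sequence $v\in\mathbb R^{mL}$ to its inputs. The dynamics and constraints over one period take the form
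$$x^+=\Phi(\theta)x+\Gamma(\theta)v+w,\qquad F(\theta)x+G(\theta)v+w'\le\mathbf 1,$$
where $w$ and $w'$ are linear in the disturbances.

Divide $\Theta$ into finitely many boxes. If they are small enough, the matrices $(\Phi,\Gamma,F,G)$ on each box lie in a polytope whose vertices, indexed by $a$, satisfy $\|\Phi^a\|_\infty\le1/2$. A box is discarded once all its parameters are falsified by a measured transition. A box containing the true parameter is never discarded.

Choose $b\ge1$ such that $\|F^a\|_\infty\le b$ and $\|w\|_\infty,\|w'\|_\infty\le b\bar d$. Put $\bar s=1/(2b)$, and suppose that $\bar d\le1/(4b^2)$. At the start of each period, minimize $\sum_{j<N}\|v_j\|^2$ subject to
$$\begin{aligned}
&\|x-z_0\|_\infty\le s_0,\qquad z_N=0,\qquad s_N\le\bar s,\\
&\|\Phi^az_j+\Gamma^av_j-z_{j+1}\|_\infty+s_j/2+b\bar d\le s_{j+1},\\
&F^az_j+G^av_j+b(s_j+\bar d)\mathbf 1\le\mathbf 1,
\end{aligned}$$
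for $j<N$ and all remaining vertices $a$. Apply $v_0$.

For $\|x\|_\infty\le\bar s$, the choice $z_j=0$, $v_j=0$, $s_j=\bar s$ is feasible. Any feasible solution ensures the constraints during the period and gives $\|x^+-z_1\|_\infty\le s_1$. Shifting it and appending $(z,v,s)=(0,0,\bar s)$ therefore gives a feasible solution in the next period.

The optimal cost decreases by at least $\|v_0\|^2$, so the total energy of the applied feedforward is at most the initial cost. This cost vanishes near the origin and is bounded on the feasible set, because $\mathcal Z$ is compact. It is thus at most $c\|x_0\|^2$. Uniform exponential stability of the linear periodic loop gives the stated inequality.

**Part II.** Statement (b). Compare the disturbances $d_0=\pm\bar d\,\xi$ with $\|\xi\|=1$, all later disturbances being zero. The states at time $N$ differ by $2\bar d\,\Phi(\theta)\xi$, where $\Phi$ is a transition matrix of length $N-1$. By Lemma 1, $\|\Phi\|_\Theta\ge(\rho^*)^{N-1}$. Feasibility would therefore require $\bar d(\rho^*)^{N-1}\le R$.

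**Part III.** Statement (c). For $\eta<\eta^*$, run Algorithm 2 on row vectors. Parts II and III of the proof of Theorem 1 never interchange the gains of different loops. Bound (8) holds for $\tau_N(\Delta_i)$ by the spectral theorem. All estimates, including the effect of the probes, are thus uniform in $\ell$. Suitable $N$, $J$ and $\varepsilon$ give a transition operator of norm at most $1/2$, which proves the upper bound.

For $\eta>\eta^*$, we use Nemirovsky's rotation argument [23]; see [24] for a related bound in control. Let $\mathcal G\subset\Theta$ be the tensor grid of $(L+1)^m$ Chebyshev points. Discrete orthogonality gives
$$\|\Phi\|_\Theta\le(2L+2)^m\max_{\theta\in\mathcal G}\|\Phi(\theta)\|$$
for polynomial matrices of degree at most $L$. Let $\ell\ge n|\mathcal G|+m(L+1)$.

In reference coordinates, take the $\Delta_i$ diagonal. The first $n|\mathcal G|$ columns carry the grid points, each $n$ times. The remaining *spare* columns carry $\theta=\mathbf 1$. Let $D_0$ contain one block $I_n/\sqrt{n|\mathcal G|}$ for each grid point and zeros elsewhere, and let $D_t=0$ for $t>0$. The actual plant has gains $O^\top\Delta_iO$ and disturbance $D_0O$ for an orthogonal matrix $O$. The controller observes $X_tO$.

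Let $\mathcal S_t$ be spanned by the rows of $X_0,\dots,X_t$ and the first $mt$ spare coordinate vectors. We choose $O$ inductively so that the rows of $U_t$ lie in the span of $\mathcal S_t$ and the next $m$ spare vectors.

At time $t$, all earlier inputs have rows in $\mathcal S_t$. The unused spare columns still have zero state, so their coordinate vectors are orthogonal to $\mathcal S_t$. Composing $O$ with an orthogonal map that fixes $\mathcal S_t$ pointwise changes no observation so far. It therefore does not change the controller's actual input at time $t$. Choose this map so that, in reference coordinates, the components of the $m$ input rows orthogonal to $\mathcal S_t$ lie in the next $m$ spare coordinates. This completes the induction for $t\le L$.

On the grid columns, we now have $U_0=0$ and $U_t=\sum_{1\le s\le t}K_{t,s}X_s$, with gains common to all grid points. These columns of $X_{L+1}$ are thus the blocks $\Phi(\theta)/\sqrt{n|\mathcal G|}$, $\theta\in\mathcal G$, for one transition matrix $\Phi$ of length $L$. By Lemma 1,
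$$\|X_{L+1}\|_F\ge\frac{(\rho^*)^L}{(2L+2)^m\sqrt{n|\mathcal G|}}.$$
Theorem 1 gives $\rho^*>1$, and $L$ can be chosen proportional to $\ell^{1/m}$. ∎
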